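\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,fullpage}
\usepackage{algorithm,algpseudocode}

\def\1{{\bf 1}}
\def\0{{\bf 0}}
\def\w{{\bf w}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\e{{\bf e}}
\def\g{{\bf g}}
\def\bu{{\bf u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\wa}{\mathrm{wa}}
\newcommand{\supp}{\mathrm{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{On The Restricted Isometry Threshold for Recovery\\ under Multi-view Cardinality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overlapped cardinality constraints are usually handled by iterative methods that project onto the constraint set. With an exact projection, such methods recover every feasible vector once the model-based restricted isometry constant is below an absolute constant. Yang et al.\ showed that the exact projection is tractable when the groups consist of two partitions and one global group. We determine how much of the recovery guarantee survives with $k$ partitions. Let $\delta_t$ be the restricted isometry constant over unions of $t$ feasible supports. For all $2\le t\le \mathrm{poly}(k)$, the threshold for polynomial-time recovery is $\delta_t^2/(1-\delta_t^2)=\Theta(t/k)$. Below it, a greedy projection succeeds. Above it, no randomized polynomial-time algorithm can even approximate a $0/1$ vector from noiseless measurements, assuming that 3SAT needs randomized time $2^{n^{\Omega(1)}}$. In particular, the threshold for $\delta_2$ is $\Theta(1/\sqrt{k})$, and an absolute constant suffices only at order $t=\Omega(k)$.
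\end{abstract}

\section{Introduction}

In many selection problems each item has several attributes, and only a limited number of the selected items may share the value of an attribute. For linear measurements this leads to the problem
\begin{subequations}\label{eq:main}
\begin{align}
\min_{\w\in\R^p}\quad & \|\y-\Phi\w\|^2\\
\text{subject to}\quad & \|\w_g\|_0\le s^g\quad \forall g\in\G, \label{eq:con}
\end{align}
\end{subequations}
where $\G$ is a family of subsets of $[p]$, called groups, and the budgets $s^g$ are nonnegative integers. Let $\Omega(\G,s)$ be the set of vectors satisfying \eqref{eq:con}. We study the following structure.

\begin{definition}
{\bf ($k$-Partition Cardinality Structure ($k$-PCS))} The family $\G$ is a $k$-PCS if $\G=\G_0\cup\G_1\cup\dots\cup\G_k$, where
\begin{itemize}
\item $\G_0=\{[p]\}$;
\item for each $i\ge1$, the groups in $\G_i$ are pairwise disjoint (they need not cover $[p]$).
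\end{itemize}
A set $S\subseteq[p]$ is \emph{feasible} if $|S\cap g|\le s^g$ for all $g\in\G$. A \emph{$t$-set} is a union of $t$ feasible sets.
\end{definition}

The case $k=2$ is the three-view cardinality structure (TVCS) of Yang et al.~\cite{yang}. They proved that the projection onto $\Omega(\G,s)$ is then a linear program with integer vertices. This gives efficient versions of iterative hard thresholding (IHT) and gradient matching pursuit (GradMP), together with their guarantees under restricted isometry conditions. Their applications readily produce more partitions. A recommender may limit books by publisher and language as well as by author and topic, and an assignment may have limits per time slot as well as per worker and task.

For $k\ge3$ the projection contains 3-dimensional matching and is NP-hard. This does not settle how far the approach extends. The projection is only a subroutine, and a well-conditioned instance of \eqref{eq:main} might be solvable without it. We therefore ask how well conditioned $\Phi$ must be for \emph{some} efficient algorithm to recover $\bar\w\in\Omega(\G,s)$ from $\y=\Phi\bar\w$. Define
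\begin{equation}\label{eq:rip}
\delta_t:=\max_{U\text{ a $t$-set}}\|\Phi_U^\top\Phi_U-I\|,
\qquad
\theta_t:=\frac{\delta_t^2}{1-\delta_t^2},
\end{equation}
where $\Phi_U$ consists of the columns in $U$, the matrix norm is the spectral norm, and $\theta_t=\infty$ if $\delta_t\ge1$. Thus $\delta_t$ is the usual constant of the model-based restricted isometry property (RIP) of order $t$~\cite{baraniuk,hegde}. We answer the question up to a constant factor in $\theta_t$.
\begin{itemize}
\item {\bf Lower bound (Theorem~\ref{thm:hard}).} Assume that 3SAT needs randomized time $2^{n^{\Omega(1)}}$. For a constant $C$, every fixed $k$ and every fixed $2\le t\le\mathrm{poly}(k)$, no polynomial-time algorithm recovers $\bar\w$ under the promise $\theta_t\le Ct/k$. This is the main result.
\item {\bf Matching algorithm (Theorem~\ref{thm:alg}).} If $\theta_t\le t/(4000k)$, then a version of IHT or GradMP with a greedy projection recovers $\bar\w$ in polynomial time.
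\end{itemize}
Hence the guarantee available for TVCS extends to every fixed number of partitions, but the admissible value of $\delta_2$ must fall as $1/\sqrt k$, whatever algorithm is used.

\section{Related Works}

Baraniuk et al.~\cite{baraniuk} and Blumensath~\cite{blumensath} showed that an exact projection gives recovery under a model-based RIP of constant order and with a constant $\delta$. Hegde, Indyk and Schmidt~\cite{hegde} replaced the projection by head and tail approximations, and strengthened a weak head approximation by applying it repeatedly. With greedy oracles for a $k$-PCS, their framework asks for a constant $\delta$ at order $O(k)$. They also showed that IHT can fail with a tail approximation alone, which is a statement about one algorithm. Our lower bound shows that order $\Omega(k)$ is needed by every efficient algorithm.

Sparse regression with an arbitrary matrix is hard~\cite{natarajan,foster}, and so is certifying the RIP~\cite{tillmann}. Neither result concerns recovery when the RIP is promised. The closest lower bounds involve the conditioning. Zhang, Wainwright and Jordan~\cite{zhang} treat small restricted eigenvalues. Lin, Mirrokni and Woodruff~\cite{lin} recently ruled out a sparsity blow-up of $\kappa^{1-\gamma}$ at restricted condition number $\kappa$, under a small-set expansion hypothesis. This nearly matches the algorithm of Axiotis and Sviridenko~\cite{axiotis}. These bounds concern a single cardinality constraint and badly conditioned matrices. Ours applies when the restricted condition number tends to $1$, and we know of no earlier lower bound for recovery in terms of the number of partitions.

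With unit budgets, feasible sets are $k$-dimensional matchings. Hazan, Safra and Schwartz~\cite{hazan} proved that a maximum matching is hard to approximate within $\Omega(k/\log k)$. Lee, Svensson and Thiery~\cite{lee} obtained $\Omega(k)$, and the constant has since been improved~\cite{minzer,settling}. We borrow from~\cite{lee} the combination of random sparsification with a gadget made of lines over a prime field. These reductions bound the matchings of \emph{unsatisfiable} instances. The RIP is instead a promise about \emph{satisfiable} instances. We need an instance with a hidden solution in which every feasible set that avoids this solution is $\Omega(k)$ times smaller. We also need a nearly isometric linear system that the hidden solution satisfies exactly.

To obtain these we use tools from probabilistically checkable proofs: isolation~\cite{valiant}, canonical proofs~\cite{goldreich}, the low-degree test~\cite{arorasudan,harsha}, and the comparison of a low-dimensional manifold with a point~\cite{moshkovitz}. Our encoding is a tensor version of the Hadamard proof of~\cite{almss}. Proofs of length $2^{n^\varepsilon}$ based on constant-degree polynomials were constructed by Amireddy et al.~\cite{amireddy}. We give a separate construction because we need exactly one valid proof per witness.

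Our algorithms adapt known arguments. Lemma~\ref{lem:greedy} is a layered form of the exchange argument by which Chatziafratis, Roughgarden and Vondr\'ak~\cite{crv} analyze the greedy algorithm on stable instances. The inner loop of Algorithm~\ref{alg:mp} is analyzed as in Barron et al.~\cite{barron}.

\section{Preliminary: IHT and GradMP with Greedy Projections}

An IHT step projects $\z=\w+\Phi^\top(\y-\Phi\w)$ onto $\Omega(\G,s)$. If $\w$ is feasible and $\w^+$ is the exact projection, then $\|\w^+-\z\|\le\|\bar\w-\z\|$ gives
\begin{equation}\label{eq:exact}
\|\w^+-\bar\w\|^2\le2\langle(I-\Phi^\top\Phi)(\w-\bar\w),\w^+-\bar\w\rangle\le2\delta_3\|\w-\bar\w\|\,\|\w^+-\bar\w\|.
\end{equation}
So with an exact projection, $\delta_3\le1/4$ halves the error at every step, for every $k$.

The efficient substitute is the greedy operator $\Gr_j(\z)$, which builds disjoint layers $T_1,\dots,T_j$. To build $T_i$, it scans the coordinates outside the earlier layers in order of decreasing magnitude in $\z$, and adds each one that keeps $T_i$ feasible. It returns the $j$-set $T_1\cup\dots\cup T_j$. Algorithms~\ref{alg:iht} and~\ref{alg:mp} use this operator. We write $\z_T$ for $\z$ with the entries outside $T$ set to zero, and $\mathrm{LS}(U)$ for a minimizer of $\|\y-\Phi\bu\|$ over vectors $\bu$ supported in $U$.

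\begin{algorithm}[h]
\caption{Greedy Iterative Hard Thresholding, with parameter $j$.}\label{alg:iht}
\begin{algorithmic}
\State $\w\gets\0$
\For{each round}
\State $\z\gets\w+\Phi^\top(\y-\Phi\w)$; \quad $T\gets\Gr_j(\z)$; \quad $\w\gets\z_T$
\EndFor
\State \Return $\w$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Greedy Gradient Matching Pursuit, with parameter $j$.}\label{alg:mp}
\begin{algorithmic}
\State $T\gets\emptyset$
\For{each round}
\State $U\gets T$; \quad $\bu_0\gets\mathrm{LS}(U)$
\For{$i=0,\dots,j-1$}
\State $U\gets U\cup\Gr_1(\Phi^\top(\y-\Phi\bu_i))$; \quad $\bu_{i+1}\gets\mathrm{LS}(U)$
\EndFor
\State $T\gets\Gr_{k+1}(\bu_j)$
\EndFor
\State \Return $\bu_j$
\end{algorithmic}
\end{algorithm}

\section{Recovery Threshold}

This section states the two bounds and describes the hard instances. The proofs are in the supplementary material.

\subsection{Matching Upper and Lower Bounds}

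The greedy operator can miss a heavy part of a feasible set only by selecting a heavy set outside it.

\begin{lemma}\label{lem:greedy}
Let $\G$ be a $k$-PCS, let $S$ be feasible, and let $T=\Gr_j(\z)$. Then
$\|\z_{S\setminus T}\|^2\le\frac{k+1}{j}\|\z_{T\setminus S}\|^2$.
\end{lemma}

In our algorithms the entries outside the true support are pure error, which leads to the following guarantee.

\begin{theorem}\label{thm:alg}
Let $k\ge1$ and $t\ge2$. Let $\G$ be a $k$-PCS, $\bar\w\in\Omega(\G,s)$ and $\y=\Phi\bar\w$. If $\theta_t\le t/(4000k)$, then for every $\ell\geq 1$ a vector $\hat\w$ with $\|\hat\w-\bar\w\|\le2^{-\ell}\|\bar\w\|$ can be computed in time polynomial in the input size, $k$, $t$ and $\ell$.
\end{theorem}

Let $\mathrm{H}(\varepsilon)$ be the hypothesis that no bounded-error randomized algorithm decides 3SAT on $n$ variables in time $2^{O(n^\varepsilon)}$. The randomized exponential time hypothesis implies $\mathrm{H}(\varepsilon)$ for every $\varepsilon<1$. We need it for just one $\varepsilon>0$.

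\begin{theorem}\label{thm:hard}
Assume $\mathrm{H}(\varepsilon)$ for some $\varepsilon>0$, and let $A\ge1$. There is a constant $C=C(\varepsilon,A)$ such that the following holds for all fixed integers $k\ge1$ and $2\le t\le(k+1)^A$. No randomized polynomial-time algorithm, given a $k$-PCS with budgets $s$, a rational matrix $\Phi$ with
\[
\theta_t\le Ct/k,
\]
and $\y=\Phi\bar\w$ for some $\bar\w\in\Omega(\G,s)$, always returns with probability at least $2/3$ a vector $\hat\w\in\R^p$ satisfying $\|\hat\w-\bar\w\|\le\|\bar\w\|/3$. This holds even if $\bar\w\in\{0,1\}^p$, the global budget equals $\|\bar\w\|_0$, and all other budgets equal $1$.
\end{theorem}

The output $\hat\w$ need not be sparse, and the polynomial bounding the running time may depend arbitrarily on $k$ and $t$.

The proof has three parts. We first encode a circuit so that its unique satisfying assignment gives one true label to each of many windows, and wrong labels are rarely consistent with anything. We then build partitions under which a feasible set has wrong labels on only an $O(1/k)$ fraction of the windows. Finally we build a matrix whose value of $\theta_t$ is of the order of $t$ times this fraction.

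\subsection{Coordinates of the Hard Instance}\label{sec:coord}

Fix an integer $c\ge1$ and put $d=3c$. Let $\F=\F_q$ for a prime $q>3d$. Below, a \emph{low-degree} polynomial is one of total degree at most $d$.

\begin{lemma}\label{lem:enc}
There is $J=J(c)$ with the following property. From a Boolean circuit $\psi$ of size $N$ one can construct, in time $q^{O(m)}$, a dimension $m=\Theta_c(N^{2/c})$, maps $\Gamma_1,\dots,\Gamma_J:\F^m\to\F^m$, and sets $E_x\subseteq\F^J$ for $x\in\F^m$. Say that a low-degree polynomial $P$ on $\F^m$ \emph{passes at $x$} if $(P(\Gamma_1(x)),\dots,P(\Gamma_J(x)))\in E_x$, and that it is \emph{valid} if it passes at every $x$. Then:
\begin{enumerate}
\item[(a)] Valid polynomials are in bijection with the satisfying assignments of $\psi$. Each bit of the assignment is the value of the polynomial at a known point.
\item[(b)] A low-degree polynomial that is not valid passes at no more than a $3d/q$ fraction of the $x$.
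\end{enumerate}
\end{lemma}

\paragraph{Windows and labels.}
A \emph{window} is a triple $v=(x,u_0,u_1)\in V:=(\F^m)^3$. Put $r=|V|=q^{3m}$. The window defines a linear map $\pi_v:\F^{J+2}\to\F^m$ by
\[
\pi_v\lambda=\sum_{j=1}^J\lambda_j\Gamma_j(x)+\lambda_{J+1}u_0+\lambda_{J+2}u_1.
\]
A \emph{label} of $v$ is a low-degree polynomial $a$ on $\F^{J+2}$ whose values at the first $J$ standard basis vectors form a tuple in $E_x$. A window has at most $q^B$ labels, where $B=\binom{J+2+d}{d}$. The coordinates of our instance are the pairs $(v,a)$ of a window and one of its labels.

Let $\Lambda=\{\lambda\in\F^{J+2}:\lambda_{J+1}\ne0\}$. For each $\lambda\in\Lambda$, the point $\pi_v\lambda$ is uniform in $\F^m$ when $v$ is uniform in $V$. By the Schwartz--Zippel lemma, distinct low-degree polynomials on $\F^{J+2}$ agree on at most a $2d/q$ fraction of $\Lambda$.

The constructions below use only $\psi$. For their analysis (Lemmas~\ref{lem:wrong}--\ref{lem:rip}) we assume that $\psi$ has \emph{exactly one} satisfying assignment and that $m$ is large in terms of all other parameters. Let $P^*$ be the valid polynomial. The \emph{true} label of $v$ is $a_v^*=P^*\circ\pi_v$, and all other labels are \emph{wrong}. Let $S^*=\{(v,a_v^*):v\in V\}$, and let $\bar\w$ be its indicator vector. For $f:\F^m\to\F$ define the wrong agreement
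\[
\wa_v(f):=\max_{a\text{ a wrong label of }v}\ \Pr_{\lambda\in\Lambda}[a(\lambda)=f(\pi_v\lambda)],
\]
which is $0$ if $v$ has no wrong label.

\begin{lemma}\label{lem:wrong}
There are an absolute constant $\gamma\in(0,1/8]$ and a constant $q_0=q_0(c)$ such that, for $q\ge q_0$, every $f:\F^m\to\F$ satisfies $\E_v\,\wa_v(f)\le\eta:=q^{-\gamma}$.
\end{lemma}

\paragraph{Choice of the field.}
Let $q$ be a prime with $(k+1)^D\le q\le2(k+1)^D$. Since $k+1\ge2$ and $t\le(k+1)^A$, we can choose the integer $D=D(c,A)$ so that
\begin{equation}\label{eq:q}
q\ge q_0,\qquad q>8(d+1),\qquad d/q\le\eta\le(120kt^2)^{-4}.
\end{equation}

\subsection{Groups of the Hard Instance}

The global budget is $r$. The family $\G_1$ has one group for each window, consisting of all its labels, with budget $1$. The remaining partitions force randomly chosen windows that pass through a common point to give that point the same value.

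\begin{lemma}\label{lem:groups}
There are an integer $C_1=C_1(c,A)\ge1$ and a randomized construction of $\G_2,\dots,\G_k$, with unit budgets and running in time $q^{O(m)}$, such that $S^*$ is always feasible and the following holds with probability at least $1/2$: every feasible set contains at most $\alpha r$ wrong coordinates, where $\alpha:=\min\{1,C_1/k\}$.
\end{lemma}

\subsection{Measurements of the Hard Instance}\label{sec:meas}

Call a pair $(v,\lambda)\in V\times\Lambda$ an \emph{incidence over} the point $\pi_v\lambda$. Every point has exactly $n_0=r|\Lambda|/q^m$ incidences over it. Let $\Pi$ be the orthogonal projection of $\R^{V\times\Lambda}$ that averages over the incidences of each point. For a coordinate $(v,a)$ and a value $b\in\F$, let $\chi^b_{v,a}$ be $|\Lambda|^{-1/2}$ times the indicator of $\{(v,\lambda):\lambda\in\Lambda,\ a(\lambda)=b\}$. Put $\mu=1/(1+\alpha t)$. The columns of $\Phi$ and the observation are
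\begin{equation}\label{eq:phi}
\phi_{v,a}=\Big(\big((I-\Pi)\chi^b_{v,a}\big)_{b\in\F},\ \sqrt{\mu/r}\Big),
\qquad
\y=\big(\0,\ \sqrt{\mu r}\big).
\end{equation}
The first rows say that the selected labels agree wherever windows meet. The last row counts the selected labels. Neither $\Phi$ nor $\y$ requires knowledge of $P^*$.

\begin{lemma}\label{lem:rip}
We have $\Phi\bar\w=\y$. If every feasible set contains at most $\alpha r$ wrong coordinates, then $\theta_t\le2\alpha t$.
\end{lemma}

Theorem~\ref{thm:hard} follows because an approximation of $\bar\w$ reveals $P^*$.

\section{Consequences for Projection-based Methods}

The statements in this section assume $\mathrm{H}(\varepsilon)$ for some $\varepsilon>0$.

\paragraph{No efficient method has the guarantee of the exact projection.}
By \eqref{eq:exact}, IHT with an exact projection succeeds whenever $\delta_3\le1/4$, and by~\cite{yang} it runs in polynomial time for $k=2$. Theorem~\ref{thm:hard} gives hard instances with $\delta_3\le\sqrt{3C/k}$. So for all large $k$ this guarantee is out of reach of convex relaxations, approximate projections and every other polynomial-time method. The same holds with any positive constant in place of $1/4$.

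\paragraph{The order of the RIP must be linear in $k$.}
For $t\le k$ the threshold is $\delta_t=\Theta(\sqrt{t/k})$. A guarantee with an absolute constant $\delta$ therefore needs order $\Omega(k)$. For this family of models, the increase in order caused by repeated head approximation in~\cite{hegde} is optimal up to a constant factor.

\paragraph{Badly conditioned matrices.}
The restricted condition number $\kappa_t=(1+\delta_t)/(1-\delta_t)$ satisfies $\kappa_t+\kappa_t^{-1}=2+4\theta_t$. For $k\le t\le(k+1)^A$, the largest condition number that an efficient algorithm can tolerate is therefore $\Theta(t/k)$.

\section{Conclusion}

We have determined how the recovery guarantee for the three-view structure degrades as partitions are added. The threshold for polynomial time is $\delta_t^2/(1-\delta_t^2)=\Theta(t/k)$, and greedy projections attain it. The result has some limits. The constants in the two bounds differ, and $t$ is at most polynomial in $k$. The reduction has subexponential size, so it does not prove NP-hardness. The hard matrices are specially constructed, and we prove no lower bound for Gaussian measurements. Finally, our RIP is the standard one over unions of $t$ feasible supports. An RIP over the whole of $\Omega(\G,ts)$ is in general a stronger promise, and Theorem~\ref{thm:hard} does not cover it.

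\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\appendix

\section{Proof of Lemma~\ref{lem:greedy}}

Fix a layer $T_i$. Each coordinate of $S\setminus T$ was scanned and rejected while $T_i$ was built, so some group containing it was already full. Assign the coordinate to one such group, and let $R_g$ be the set of coordinates assigned to $g$.

If $R_g\ne\emptyset$, then $|T_i\cap g|=s^g$, and every element of $T_i\cap g$ was scanned before every element of $R_g$. Since $S$ is feasible, $|R_g|+|S\cap T_i\cap g|\le s^g$, that is, $|R_g|\le|(T_i\cap g)\setminus S|$. Hence $\|\z_{R_g}\|^2\le\|\z_{(T_i\cap g)\setminus S}\|^2$. Each coordinate lies in at most $k+1$ groups, so summing over $g$ gives $\|\z_{S\setminus T}\|^2\le(k+1)\|\z_{T_i\setminus S}\|^2$. Averaging over the $j$ disjoint layers proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:alg}}

Put $b=k+1\le2k$ and $S=\supp(\bar\w)$. Then $\delta_t^2\le\theta_t\le t/(2000b)$.

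\paragraph{Case 1: $t<20b$.}
Run Algorithm~\ref{alg:iht} with $j=\max\{1,\lfloor(t-1)/2\rfloor\}\ge t/4$. We have $\delta_{2j+1}\le3\delta_t$. For $t\ge3$ this holds because $2j+1\le t$. For $t=2$, split a $3$-set $U$ into three disjoint feasible sets, and note that each of the $3\times3$ blocks of $\Phi_U^\top\Phi_U-I$ has norm at most $\delta_2$.

In a round that starts at $\w$, let $\e=\z-\bar\w=(I-\Phi^\top\Phi)(\w-\bar\w)$. The set $T\cup S\cup\supp(\w)$ is a $(2j+1)$-set, so $\|\e_{T\cup S}\|\le\delta_{2j+1}\|\w-\bar\w\|$. Also $\z_T-\bar\w=\e_{T\cup S}-\z_{S\setminus T}$ and $\z_{T\setminus S}=\e_{T\setminus S}$. By Lemma~\ref{lem:greedy},
\[
\|\z_T-\bar\w\|\le\Big(1+\sqrt{b/j}\Big)\|\e_{T\cup S}\|
\le\frac{3(\sqrt{t/b}+2)}{\sqrt{2000}}\|\w-\bar\w\|\le\frac12\|\w-\bar\w\|.
\]
Thus $\ell$ rounds suffice.

\paragraph{Case 2: $t\ge20b$.}
Run Algorithm~\ref{alg:mp} with $j=t-b-1$, so that $U\cup S$ is always a $t$-set. Write $\delta=\delta_t$ and $\kappa=(1+\delta)/(1-\delta)\le2+4\theta_t$. Then $4\kappa b\le8b+t/125\le j$.

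Consider a round that starts with the set $T$, and put $\rho=\|\bar\w_{S\setminus T}\|$. If $\rho=0$, then $\bu_j=\bar\w$. Otherwise let $f_i=\|\y-\Phi\bu_i\|^2$, $\g=\Phi^\top(\y-\Phi\bu_i)$ and $G=\Gr_1(\g)$. The vector $\g$ vanishes on the current set $U$, which contains $T$ and $\supp(\bu_i)$. Lemma~\ref{lem:greedy} with one layer gives $\|\g_S\|^2\le b\|\g_G\|^2$. Hence
\[
f_i=\langle\g,\bar\w-\bu_i\rangle=\langle\g,\bar\w_{S\setminus T}\rangle\le\rho\sqrt b\,\|\g_G\|.
\]
Comparing $\bu_{i+1}$ with $\bu_i+\g_G/(1+\delta)$ gives
\[
f_{i+1}\le f_i-\frac{\|\g_G\|^2}{1+\delta}\le f_i-\frac{f_i^2}{(1+\delta)b\rho^2}.
\]
As long as the $f_i$ are positive, $1/f_i$ therefore increases by at least $1/((1+\delta)b\rho^2)$ in each step. So $f_j\le(1+\delta)b\rho^2/j$, and $\e=\bu_j-\bar\w$ satisfies $\|\e\|^2\le f_j/(1-\delta)\le\kappa b\rho^2/j\le\rho^2/4$. For the next set $T'=\Gr_b(\bu_j)$, Lemma~\ref{lem:greedy} gives
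\[
\|\bar\w_{S\setminus T'}\|\le\|(\bu_j)_{S\setminus T'}\|+\|\e_{S\setminus T'}\|\le\|\e_{T'\setminus S}\|+\|\e_{S\setminus T'}\|\le\sqrt2\|\e\|\le\rho/\sqrt2.
\]
Initially $\rho=\|\bar\w\|$, so $2\ell$ rounds suffice. Both algorithms use only sorting and rational linear algebra on numbers of polynomial length. \qed

\section{Proof of Lemma~\ref{lem:enc}}

\paragraph{Quadratic equations.}
We may assume that $\psi$ has binary AND gates and NOT gates. Introduce a variable $X_i$ over $\F$ for each input and each gate, and one more variable $X_{i_0}$ that will equal $1$. Impose $X_i^2=X_iX_{i_0}$ for an input $i$, $X_iX_j=X_lX_{i_0}$ for an AND gate $l$ with inputs $i,j$, and $(X_i+X_l)X_{i_0}=X_{i_0}^2$ for a NOT gate $l$ with input $i$. Also impose $X_lX_{i_0}=X_{i_0}^2$ for the output $l$. There are as many equations as variables. Add dummy variables, each with the equation $X_iX_{i_0}=0$, until both numbers equal $h^c$ with $h=\Theta_c(N^{1/c})$. Indexing by $[h]^c$, we obtain a system
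\begin{equation}\label{eq:quad}
X_{i_0}=1,\qquad \sum_{i,j}M_{eij}X_iX_j=0\quad(e\in[h]^c),
\end{equation}
whose solutions are in bijection with the satisfying assignments of $\psi$.

\paragraph{The intended polynomial.}
For $b=(b_1,\dots,b_c)\in(\F^h)^c$ and $i\in[h]^c$, write $b^i=\prod_l(b_l)_{i_l}$. For $u,a,a'\in(\F^h)^c$, put $M(u,a,a')=\sum M_{eij}u^ea^i(a')^j$. Let $Y=(Y_1,\dots,Y_{2c})$ be a tuple of $h\times h$ matrices. A solution of \eqref{eq:quad} is encoded as $P(b,u,Y)=X(b)+Z(u,Y)$, where
\begin{equation}\label{eq:XZ}
X(b)=\sum_iX_ib^i,\qquad
Z(u,Y)=\sum_{e,i,j,i',j'}M_{eij}X_{i'}X_{j'}\,u^e\prod_{l=1}^c(Y_l)_{i_li'_l}(Y_{c+l})_{j_lj'_l}.
\end{equation}
This polynomial has degree at most $3c=d$.

\paragraph{The test.}
For an arbitrary low-degree $P$, define $X(b)=P(b,0,0)$ and $Z(u,Y)=P(0,u,Y)$. Consider the following identities.
\begin{enumerate}
\item[(i)] $P(b,u,Y)=X(b)+Z(u,Y)$.
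\item[(ii)] $X$ is additive in each of its $c$ vector arguments, and $Z$ is additive in each of its $2c$ matrix arguments.
\item[(iii)] $X$ equals $1$ at the tuple of standard basis vectors indexed by $i_0$.
\item[(iv)] $Z\big(u,\,a_1b_1^\top,\dots,a_cb_c^\top,\,a_1'(b_1')^{\top},\dots,a_c'(b_c')^{\top}\big)=M(u,a,a')X(b)X(b')$.
\item[(v)] $Z(u,I,\dots,I)=0$.
\end{enumerate}
Let $x$ list the free variables of all these identities. Pad $x$ and the argument of $P$ with unused coordinates to a common length $m=\Theta_c(h^2)$. In (i) the argument of $P$ is $x$ itself, so that (i) also says that $P$ ignores its unused coordinates. Elsewhere these coordinates are set to zero. The identities evaluate $P$ at $J=O(c)$ points $\Gamma_j(x)$, each a polynomial map of degree at most $2$. Let $E_x$ be the set of value tuples that satisfy all the identities at $x$.

For a low-degree $P$, each identity is a polynomial equation in $x$ of degree at most $\max\{2d,3c+2d\}=3d$. The Schwartz--Zippel lemma gives (b).

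The encoding of a solution satisfies (i)--(v). Conversely, let $P$ be valid. Additive maps over a prime field are linear, so by (ii) the function $X$ has the form in \eqref{eq:XZ} for unique coefficients $X_i$, and $Z(u,\cdot)$ is multilinear. Rank-one matrices span $\F^{h\times h}$, so (iv) forces $Z$ to have the form in \eqref{eq:XZ}. Now (v) reads $\sum_eu^e\sum_{i,j}M_{eij}X_iX_j=0$ for all $u$. With (iii) this gives \eqref{eq:quad}. By (i), $P$ equals the encoding of this solution as a function, and hence as a polynomial because $d<q$. Finally, $X_i$ is the value of $X$ at a tuple of standard basis vectors. This proves (a). \qed

\section{Proof of Lemma~\ref{lem:wrong}}

We use the line-point test of Arora and Sudan~\cite{arorasudan} in the following form.

\begin{proposition}[{\cite[Theorem 1.5]{harsha}}]\label{prop:ldt}
There is an absolute constant $\tau\in(0,1]$ such that the following holds for all $q,m,d$ and all $\beta'>\beta>(d/q)^\tau$. Let $f:\F_q^m\to\F_q$, and assign a univariate polynomial of degree at most $d$ to every line. Suppose that, for a random line and a random point on it, this polynomial agrees with $f$ with probability at least $\beta'$. Then some $m$-variate polynomial of degree at most $d$ agrees with $f$ on at least a $\beta'-\beta$ fraction of $\F_q^m$.
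\end{proposition}

Put $\beta=q^{-\tau/4}$ and $\gamma=\tau/8$. Choose $q_0$ so that $q\ge q_0$ implies $\beta>(d/q)^\tau$, $d/q\le\beta^2/10$ and $7\beta\le\eta$.

Let $\mathcal L$ be the set of low-degree polynomials that agree with $f$ on at least a $\beta$ fraction of the points. Then $|\mathcal L|\le2/\beta$. Otherwise take $\lceil2/\beta\rceil\le3/\beta$ of them. By inclusion--exclusion their agreement sets would cover a fraction at least $2-\frac12(3/\beta)^2d/q>1$ of the points.

Let $\mathcal Z$ be the set of points at which $f$ agrees with a member of $\mathcal L$. Obtain $f'$ from $f$ by choosing the values on $\mathcal Z$ independently and uniformly. Fix a low-degree $P$. Outside $\mathcal Z$ it agrees with $f'$ at fewer than $\beta q^m$ points, and at none if $P\in\mathcal L$. By Hoeffding's inequality, it agrees with $f'$ at more than $(1/q+\beta)q^m$ points of $\mathcal Z$ with probability at most $\exp(-2\beta^2q^m)$. There are at most $q^{(m+1)^d}$ polynomials. So for large $m$ we can fix $f'$ whose agreement with every low-degree polynomial is at most $3\beta$. By Proposition~\ref{prop:ldt}, the best polynomial of degree at most $d$ on a random line has expected agreement less than $5\beta$ with $f'$.

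Choose a maximizing wrong label $a_v$ for each window that has a wrong label. Then $\E_v\wa_v(f)$ is the probability, over uniform $v\in V$ and $\lambda\in\Lambda$, that $a_v$ is defined and $a_v(\lambda)=f(\pi_v\lambda)$. We split this event in two.
\begin{enumerate}
\item[1)] $\pi_v\lambda\notin\mathcal Z$. Then $a_v(\lambda)=f'(\pi_v\lambda)$. Fix $x$ and $\lambda_1,\dots,\lambda_{J+1}$. We have $\pi_v\lambda=z_0+\lambda_{J+2}u_1$, where $(z_0,u_1)$ is uniform because $\lambda_{J+1}\ne0$. Given $u_1\ne0$ this is a uniformly random line, and $a_v$ restricts to a polynomial of degree at most $d$ on it. So this case has probability at most $5\beta+q^{-m}\le6\beta$.
\item[2)] $\pi_v\lambda\in\mathcal Z$. Then $a_v(\lambda)=P(\pi_v\lambda)$ for some $P\in\mathcal L$. Fix $P$. If $a_v\ne P\circ\pi_v$, this equality has probability at most $2d/q$ over $\lambda$. If $a_v=P\circ\pi_v$, then $P\ne P^*$ because $a_v$ is wrong, and $P$ passes at $x$ because $a_v$ is a label. Since $P^*$ is the only valid polynomial, Lemma~\ref{lem:enc}(b) bounds the probability of this by $3d/q$. So this case has probability at most $(2/\beta)(5d/q)\le\beta$.
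\end{enumerate}
The total is at most $7\beta\le\eta$. \qed

\section{Proof of Lemma~\ref{lem:groups}}

Put $R=\lceil2B/\gamma\rceil+1$ and $L=4D$, so that $q^B\eta^{R/2}\le\sqrt\eta$. There is $k_0=k_0(c,A)\ge3$ such that for $k\ge k_0$ we can pick a prime $Q$ with
\[
\sqrt k\le\frac{k}{4RL}\le Q\le\frac{k}{2RL}.
\]
We will take $C_1\ge k_0$. For $k<k_0$ we then have $\alpha=1$, and $\G_1$ alone proves the lemma. So let $k\ge k_0$. Since $Q^L\ge k^{2D}\ge q$, we can fix an injection $(\mathrm{dig}_1,\dots,\mathrm{dig}_L):\F\to\F_Q^L$.

\paragraph{Construction.}
Let $H=\lceil2q^{2m}/Q\rceil$. A \emph{bucket} is a pair in $\F^m\times[H]$. For large $m$ the number of buckets lies between $2r/Q$ and $3r/Q$. There are $R$ rounds. In round $\rho$, each window $v$ chooses $\lambda_{v,\rho}\in\Lambda$ and $i_{v,\rho}\in[H]$ uniformly and enters the bucket $(\pi_v\lambda_{v,\rho},i_{v,\rho})$. All choices are independent. A bucket that receives more than $Q$ windows in a round is \emph{overfull}, and is ignored in that round. In every other bucket, give the windows distinct slots $\sigma_{v,\rho}\in\F_Q$.

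For each $(\rho,l,\nu)\in[R]\times[L]\times\F_Q$ we form one family of disjoint groups. If the bucket of $v$ in round $\rho$ is not overfull, the coordinate $(v,a)$ joins the group named by this bucket and by
\[
\sigma_{v,\rho}+\nu\cdot\mathrm{dig}_l\big(a(\lambda_{v,\rho})\big)\in\F_Q.
\]
This uses $RLQ\le k/2\le k-1$ families. Any remaining families are empty.

Consider two coordinates whose windows lie in the same bucket, not overfull, in round $\rho$. If their values $a(\lambda_{v,\rho})$ differ, then some digit differs, and for a suitable $\nu$ they lie in the same group. If their values are equal and their windows differ, they share no group of this round, because their slots differ. All true coordinates in a bucket $(z,i)$ have the value $P^*(z)$. Hence $S^*$ is feasible.

\paragraph{Overfull buckets.}
Call a window \emph{exempt} if it lies in an overfull bucket in some round. Every point has the same number of incidences, so every bucket has expected load at most $Q/2$. Given the choice of $v$, the number of other windows in its bucket is a sum of independent indicators, with mean and variance at most $Q/2$. By Chebyshev's inequality it reaches $Q$ with probability at most $2/Q$. By Markov's inequality, with probability at least $3/4$ there are at most $8Rr/Q$ exempt windows.

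\paragraph{Wrong labels.}
A \emph{table} is a tuple $(f_1,\dots,f_R)$ of functions $\F^m\times[H]\to\F$. There are at most $q^{3Rr/Q}$ tables. A table \emph{fools} $v$ if some wrong label $a$ of $v$ satisfies
\[
a(\lambda_{v,\rho})=f_\rho(\pi_v\lambda_{v,\rho},i_{v,\rho})\qquad\text{for all }\rho\in[R].
\]
The coordinates of a feasible set have a common value in each bucket that is not overfull. These values, completed arbitrarily, form a table. It fools every non-exempt window that has a wrong label in the set. So it suffices to show that no table fools many windows.

Fix a table before the random choices are made, and put $\xi_{v,\rho}=\E_{i\in[H]}\wa_v(f_\rho(\cdot,i))$. By Lemma~\ref{lem:wrong}, $\E_v\xi_{v,\rho}\le\eta$. So all but an $R\sqrt\eta$ fraction of the windows have $\xi_{v,\rho}\le\sqrt\eta$ for every $\rho$. The rounds are independent, so a union bound over labels shows that such a window is fooled with probability at most $q^B\eta^{R/2}\le\sqrt\eta$. The number of fooled windows is thus a sum of independent indicators with mean at most $(R+1)\sqrt\eta\,r$.

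Let $n_1=\lceil16Rr/(\gamma Q)\rceil$. By \eqref{eq:q}, $Q\le k\le\eta^{-1/4}$. The probability that at least $n_1$ windows are fooled is at most
\[
\left(\frac{e(R+1)\sqrt\eta\,r}{n_1}\right)^{n_1}\le(Q\sqrt\eta)^{n_1}\le\eta^{n_1/4}\le q^{-4Rr/Q}.
\]
A union bound shows that, with probability at least $1-q^{-Rr/Q}\ge3/4$, every table fools fewer than $n_1$ windows.

A feasible set has at most one label per window. So with probability at least $1/2$, every feasible set has at most $(8R+16R/\gamma)r/Q$ wrong coordinates. The lemma follows with $C_1=\max\{k_0,\lceil4RL(8R+16R/\gamma)\rceil\}$. \qed

\section{Proof of Lemma~\ref{lem:rip}}

The vector $\sum_v\chi^b_{v,a_v^*}$ equals $|\Lambda|^{-1/2}$ on incidences over points $z$ with $P^*(z)=b$, and is zero elsewhere. It is therefore fixed by $\Pi$. The last row contributes $r\sqrt{\mu/r}$, so $\Phi\bar\w=\y$.

Define matrices $W$, indexed by windows, and $K$, indexed by coordinates, by
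\begin{align*}
W_{vv'}&=\frac{\#\{(\lambda,\lambda')\in\Lambda^2:\pi_v\lambda=\pi_{v'}\lambda'\}}{|\Lambda|n_0},\\
K_{(v,a),(v',a')}&=\frac{\#\{(\lambda,\lambda')\in\Lambda^2:\pi_v\lambda=\pi_{v'}\lambda',\ a(\lambda)=a'(\lambda')\}}{|\Lambda|n_0}.
\end{align*}
Then $0\le K_{(v,a),(v',a')}\le W_{vv'}$, with equality on the right when both labels are true. Since $I-\Pi$ is an orthogonal projection, \eqref{eq:phi} gives
\begin{equation}\label{eq:gram}
\langle\phi_{v,a},\phi_{v',a'}\rangle=\1[v=v']\Pr_{\lambda\in\Lambda}[a(\lambda)=a'(\lambda)]-K_{(v,a),(v',a')}+\mu/r.
\end{equation}
We need two estimates.

\begin{lemma}\label{lem:W}
$\|W-\1\1^\top/r\|\le1/q$.
\end{lemma}
\begin{proof}
We have $W\1=\1$ and $W=\Psi\Psi^\top$, where $\Psi_{vz}=\#\{\lambda\in\Lambda:\pi_v\lambda=z\}/\sqrt{|\Lambda|n_0}$. The matrix $\Psi^\top\Psi$ has the same nonzero eigenvalues as $W$, and it also fixes $\1$. For $f:\F^m\to\R$ of mean zero,
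\[
q^{-m}\langle f,\Psi^\top\Psi f\rangle=\E_{\lambda,\lambda'\in\Lambda}\,\E_v\,f(\pi_v\lambda)f(\pi_v\lambda').
\]
With probability $1-1/q$ the pairs $(\lambda_{J+1},\lambda_{J+2})$ and $(\lambda'_{J+1},\lambda'_{J+2})$ are linearly independent. The two points are then independent and uniform, and the inner expectation is zero. Otherwise it is at most $q^{-m}\|f\|^2$ by Cauchy--Schwarz. So all remaining eigenvalues lie in $[0,1/q]$.
\end{proof}

\begin{lemma}\label{lem:K}
Let $T,T'$ be sets of coordinates, each with at most one label per window. If all labels in $T$ are wrong, then the submatrix $K_{T,T'}$ has norm at most $5\eta^{1/3}$.
\end{lemma}
\begin{proof}
For each point $z$ choose a uniform incidence $(v',\lambda')$ over it. Set $f(z)=a'(\lambda')$ if $T'$ contains a coordinate $(v',a')$, and $f(z)=0$ otherwise. The sum of the entries of $K_{T,T'}$ is at most $\E_f\sum_v\wa_v(f)$, which is at most $\eta r$ by Lemma~\ref{lem:wrong}.

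Pad $K_{T,T'}$ with zeros to a $V\times V$ matrix $K'$, so that $0\le K'\le W$ entrywise. It suffices to bound $\x^\top K'\z$ for nonnegative unit vectors $\x,\z$. Write $\x=\x_1+\x_2$, where $\x_2$ consists of the entries larger than $\eta^{-1/3}/\sqrt r$, and split $\z$ in the same way. Then $\x_1^\top K'\z_1\le(\eta^{-2/3}/r)\,\eta r=\eta^{1/3}$. Also $\|\x_2\|_1\le\eta^{1/3}\sqrt r$, so Lemma~\ref{lem:W} gives
\[
\x_2^\top K'\z\le\x_2^\top W\z\le\|\x_2\|_1\|\z\|_1/r+1/q\le\eta^{1/3}+1/q.
\]
The same bound holds for $\x_1^\top K'\z_2$. The total is at most $3\eta^{1/3}+2/q\le5\eta^{1/3}$.
\end{proof}

Now let $U$ be a $t$-set. Partition it into $T_0=U\cap S^*$ and feasible sets $T_1,\dots,T_t$ of wrong coordinates. By \eqref{eq:gram},
\[
\Phi_U^\top\Phi_U-I=\frac{\mu}{r}\1\1^\top-\frac1r\1_{T_0}\1_{T_0}^\top+\mathcal E,
\]
where $\mathcal E$ is the sum of three terms.
\begin{enumerate}
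\item[1)] The agreements between distinct labels of one window. This symmetric matrix has at most $t$ nonzero entries in each row, each at most $2d/q$. Its norm is at most $2dt/q$.
\item[2)] The block $\1\1^\top/r-K_{T_0,T_0}$. Its norm is at most $1/q$ by Lemma~\ref{lem:W}.
\item[3)] The blocks $-K_{T_i,T_j}$ with $(i,j)\ne(0,0)$. By Lemma~\ref{lem:K} and symmetry, they form a matrix of norm at most $5(t+1)\eta^{1/3}$.
\end{enumerate}
Using $t\ge2$ and \eqref{eq:q}, we get $\|\mathcal E\|\le10t\eta^{1/3}\le1/(12kt)$.

Put $\omega=\alpha t$, so that $\mu=1/(1+\omega)$ and $|U\setminus T_0|\le\omega r$. For a unit vector $\x\in\R^U$, let
\[
\xi=\frac{\langle\1_{T_0},\x\rangle}{\sqrt r},\qquad \zeta=\frac{\langle\1_{U\setminus T_0},\x\rangle}{\sqrt{\omega r}}.
\]
By Cauchy--Schwarz, $\xi^2+\zeta^2\le1$. The quadratic form of the main term at $\x$ is
\[
\frac{(\xi+\sqrt\omega\,\zeta)^2}{1+\omega}-\xi^2=\frac{\omega(\zeta^2-\xi^2)+\sqrt\omega\cdot2\xi\zeta}{1+\omega}.
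\]
Since $(\zeta^2-\xi^2)^2+(2\xi\zeta)^2\le1$, its absolute value is at most $\sqrt{\omega^2+\omega}/(1+\omega)=\Delta(\omega)$, where $\Delta(\omega):=\sqrt{\omega/(1+\omega)}$. Thus $\delta_t\le\Delta(\omega)+1/(12kt)$. As $1/k\le\omega\le t$,
\[
\Delta(2\omega)-\Delta(\omega)\ge\frac{\Delta(2\omega)^2-\Delta(\omega)^2}{2}=\frac{\omega}{2(1+\omega)(1+2\omega)}\ge\frac{\min\{\omega,1/\omega\}}{12}\ge\frac1{12kt}.
\]
Hence $\delta_t\le\Delta(2\omega)$, which is the same as $\theta_t\le2\omega=2\alpha t$. \qed

\section{Proof of Theorem~\ref{thm:hard}}

Let $c=\lceil8/\varepsilon\rceil$ and $C=2C_1(c,A)$. Fix $k$ and $t$, which also fixes $q$, and suppose that a recovery algorithm as in the theorem exists. We use it to decide a 3SAT formula on $n$ variables. We may assume that $n$ is large and that the formula has $O(n^3)$ clauses.

\paragraph{The instance.}
The Valiant--Vazirani reduction~\cite{valiant} adds $O(n)$ random parity constraints to the formula. If the formula is satisfiable, the result has exactly one satisfying assignment with probability $\Omega(1/n)$. Write the result as a circuit $\psi$ of size $N$, with $n\le N\le n^4$. Apply the constructions of Sections~\ref{sec:coord}--\ref{sec:meas}, and abandon the trial if some window has no label. Since $m=O(n^\varepsilon)$, this takes time $q^{O(m)}=2^{O(n^\varepsilon)}$.

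Each row of $[\Phi\ \y]$ is a rational row multiplied by $\sqrt{i/j}$, where $i/j$ is $1/|\Lambda|$ or $\mu/r$ and the positive integers $i,j$ satisfy $ij=O(r)$. Replace it by $ij$ copies of the rational row divided by $j$. The data are now rational, and both $\Phi^\top\Phi$ and the relation $\y=\Phi\bar\w$ are preserved.

Run the recovery algorithm, stopping it if it exceeds its polynomial time bound. Suppose that $\psi$ has exactly one satisfying assignment. By Lemmas~\ref{lem:groups} and~\ref{lem:rip}, with probability at least $1/2$ the instance meets the promise $\theta_t\le Ct/k$. So with probability at least $1/3$ we obtain $\hat\w$ with $\|\hat\w-\bar\w\|^2\le r/9$.

\paragraph{Decoding.}
In each window choose a label $\hat a_v$ with the largest entry in $\hat\w$, and call the window \emph{bad} if this label is wrong. A bad window contributes at least $1/2$ to $\|\hat\w-\bar\w\|^2$, so fewer than a quarter of the windows are bad. For each point $z$, let $f(z)$ be the most frequent value of $\hat a_v(\lambda)$ among the incidences $(v,\lambda)$ over $z$.

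Let $\mathrm{bad}(z)$ be the fraction of incidences over $z$ that belong to bad windows. For uniform $z$ its mean is less than $1/4$. Its variance equals $\x^\top W\x/r$, where $\x$ is the indicator of the bad windows minus its mean. By Lemma~\ref{lem:W} this is at most $1/(4q)$. By Chebyshev's inequality, $\mathrm{bad}(z)\ge1/2$ for at most a $4/q$ fraction of the points. At all other points $f(z)=P^*(z)$.

For any $z$ and $u$, the value $P^*(z)$ is determined by interpolation from $P^*(z+u),\dots,P^*(z+(d+1)u)$. For uniform $u$, the function $f$ is correct at all these points with probability at least $1-4(d+1)/q>1/2$. A majority vote over all $u$ therefore computes $P^*(z)$. By Lemma~\ref{lem:enc}(a) we obtain the satisfying assignment.

We accept only if the decoded assignment satisfies the original formula. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability $\Omega(1/n)$. Repeating $O(n)$ times decides 3SAT in randomized time $2^{O(n^\varepsilon)}$, contradicting $\mathrm{H}(\varepsilon)$. \qed

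\end{document}
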